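# The Price of Anarchy of Computation Peer Offloading: Order-Tight Bounds for M/M/1 Servers on a Shared LAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer offloading game of Chen, Zhou and Xu, $N$ small-cell base stations split their workloads among M/M/1 servers joined by a shared M/M/1 local area network. Each station pays for its delay and for the energy of the workload it retains, at a price set by its energy deficit. The known bound on the price of anarchy (PoA) of this game is an unevaluated supremum. We determine the worst-case PoA up to absolute constants, assuming that the per-slot caps on energy and delay do not bind. Let $K\ge1$ bound the normalized cost of the centralized solution. With arbitrary deficits, the worst-case PoA is $\Theta(K)$ for $N=2$ and $\Theta(K^2)$ for every $N\ge3$. With zero deficits, it is $\Theta(\sqrt K)$ for $N=2$ and $\Theta(K+\sqrt K\min\{N,K\})$ for $N\ge3$. The lower bounds hold at every equilibrium of the constructed networks, so no rule for selecting equilibria improves them.

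## I. Introduction

Small-cell base stations (SBSs) with edge servers can absorb uneven demand by passing tasks to one another. Chen, Zhou and Xu [1] proposed the online framework OPEN for doing so under long-term energy budgets. In OPEN-Centralized, an operator solves one optimization problem per time slot. In OPEN-Autonomous, the SBSs play a Nash equilibrium (NE) of a peer offloading game instead.

The guarantee for the autonomous version depends on the price of anarchy. Theorem 5 of [1] bounds it by $1/(1-\rho(\boldsymbol c))$, where $\rho(\boldsymbol c)$ is a supremum over pairs of profiles. This is informative only when $\rho(\boldsymbol c)<1$. The authors describe a theoretical evaluation as hard, and they report a maximum PoA of 2.42 in simulations. This leaves open how strong a general guarantee can be.

Two features make the question difficult. First, M/M/1 delays diverge at capacity, so a small diversion of workload can cause a large loss. Second, the servers and the local area network (LAN) are coupled. An SBS whose server is crowded by its peers moves its own tasks onto the LAN, where they delay everyone who has to offload.

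We measure the loss against the cost of the centralized solution. With zero deficits, this cost is the mean number of tasks in the system. Our contributions are as follows.

1) We prove that if the centralized cost is at most $K\ge 1$, then every NE costs $O(K^3)$ and has delay cost $O(K^2+K^{3/2}\min\{N,K\})$. The constants do not depend on the rates, the deficits or $N$. For two SBSs, the bounds improve to $O(K^2)$ and $O(K^{3/2})$.

2) We construct networks in which every NE attains these bounds. Three SBSs and one positive deficit suffice for cost $\Omega(K^3)$. The delay bounds are attained with zero deficits.

3) We deduce the worst-case PoA for every $N\geq 2$. We also show that OPEN-Autonomous can lose a factor $\Omega(1/(1-\theta))$ in long-term delay at utilization $\theta$, even with three identical servers and energy budgets that never bind.

Section II reviews related work and Section III gives the model. Section IV proves the upper bounds, Section V gives the constructions, and Section VI draws the consequences. Section VII concludes.

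## II. Related Work

**Table I. Efficiency loss in related load balancing games**

| Work | Players | Server delay | Transfer delay | Result |
|---|---|---|---|---|
| [2], [3] | Nonatomic | M/M/1 | None | PoA equals the number of servers |
| [4] | $N$ atomic | M/M/1 type | None | PoA is $\Theta(\sqrt N)$ |
| [5] | Atomic, symmetric | General | General | Unbounded examples |
| [6] | Atomic | Piecewise linear | Constant | Unbounded examples |
| [7] | Atomic | Linear | Constant | Near 1 if homogeneous and heavily loaded |
| [1] | Atomic, energy prices | M/M/1 | Shared M/M/1 | Implicit upper bound |
| This paper | Atomic, energy prices | M/M/1 | Shared M/M/1 | Matching orders in $N$ and $K$ |

Static load balancing over a shared communication medium goes back to Tantawi and Towsley [8], and game versions appear in [9], [10]. Kameda and Pourtallier [5] showed that selfish nodes in a symmetric system may forward jobs to each other, with a loss that can grow without bound. Azad and Musacchio [6] gave another unbounded example. Harmful forwarding and unbounded loss are therefore known phenomena. What we add is the exact order of the loss for the game of [1], including upper bounds for all asymmetric instances.

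Without transfer delays or prices, the game reduces to routing on parallel queues. There, Ayesta, Brun and Prabhu [4] place the PoA between $N/(2\sqrt N-1)$ and $\sqrt N$. Our results show that, with the LAN, no bound in terms of $N$ alone holds. One of our constructions uses many slow servers that selfish users neglect, a device taken from the parallel-queue examples [2]–[4].

Local smoothness [11] gives tight bounds for splittable congestion games with a given class of cost functions. Those bounds are worst cases over all networks and demands, and they are infinite for M/M/1 delays. Our proof instead uses the structure of peer offloading, in particular the threshold form of best responses from [1, Theorem 4].

## III. System Model

### A. Network and cost model

We consider one time slot of the model in [1]. SBS $i\in\{1,\dots,N\}$ has arrival rate $\phi_i\ge0$, service rate $\mu_i>0$ and energy price $p_i\ge0$. Not all arrival rates are zero, and the LAN has rate $\nu>0$. In the notation of [1], $\nu=1/\tau$ and $p_i=\kappa q_i/V$, where $q_i$ is the energy deficit and $V>0$ is the control parameter.

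In a profile $\beta$, SBS $i$ assigns workload $\beta_{ij}\ge0$ to server $j$, with $\sum_j\beta_{ij}=\phi_i$. Write
$$\omega_j=\sum_i\beta_{ij},\qquad \lambda_i=\phi_i-\beta_{ii},\qquad \lambda=\sum_i\lambda_i .$$
The *slacks* are $s_j=\mu_j-\omega_j$ and $\sigma=\nu-\lambda$. A profile is *stable* if all slacks are positive. We consider only networks that have a stable profile.

At a stable profile, SBS $i$ pays
$$C_i(\beta)=\sum_j\frac{\beta_{ij}}{s_j}+\frac{\lambda_i}{\sigma}+p_i\beta_{ii}.$$
This is the cost $C_i$ of [1] divided by $V$. Using a saturated queue costs $+\infty$. The delay cost and the total cost are
$$D(\beta)=\sum_j\frac{\omega_j}{s_j}+\frac\lambda\sigma,\qquad C(\beta)=\sum_iC_i(\beta)=D(\beta)+\sum_ip_i\beta_{ii}.$$
As in the PoA analysis of [1], decision-independent radio terms are omitted. We assume throughout that the per-slot caps $E_{\max}$ and $D_{\max}$ do not bind.

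### B. Centralized benchmark

OPEN-Centralized minimizes $F(\beta)=D(\beta)+\sum_ip_i\omega_i$ over stable profiles. Note that $C\le F$. Fix a minimizer $\beta^*$, and mark its loads and slacks with a star. The following property is noted in [1].

**Lemma 1.** *For each $i$, either $\beta^*_{ii}=\phi_i$ or $\beta^*_{ii}=\omega^*_i$.*

*Proof.* Otherwise $\beta^*_{ki}>0$ and $\beta^*_{ij}>0$ for some $k,j\ne i$. Decrease both by a small amount, and increase $\beta^*_{ii}$ and $\beta^*_{kj}$ by the same amount. Server loads are unchanged and $\lambda$ falls, so $F$ falls. ∎

### C. Nash equilibria

By an NE we mean a stable profile at which no SBS can lower its own cost. The marginal delays of SBS $i$ at server $j$ and on the LAN are
$$m_{ij}=\frac{s_j+\beta_{ij}}{s_j^2},\qquad g_i=\frac{\sigma+\lambda_i}{\sigma^2}.$$
Its local route has marginal cost $m_{ii}+p_i$, and its route to $j\ne i$ has marginal cost $m_{ij}+g_i$. Since $C_i$ is convex in the strategy of SBS $i$, a stable profile is an NE exactly when each SBS uses only routes of least marginal cost.

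Put $\alpha_i=\min\{m_{ii}+p_i,\ \min_{j\ne i}m_{ij}\}$. Then every NE satisfies
$$\beta_{ij}=s_j^2\,(\alpha_i-1/s_j)^+\quad\text{for } j\ne i,\tag{1}$$
$$\lambda_i>0\ \Longrightarrow\ \alpha_i+g_i\le m_{ii}+p_i,\tag{2}$$
$$\beta_{ii}>0\ \Longrightarrow\ m_{ii}+p_i\le\alpha_i+g_i.\tag{3}$$

The existence proof in [1, Theorem 3] treats marginal costs as continuous on a compact set, although they diverge at capacity. Our examples operate near capacity, so we complete that argument.

**Lemma 2.** *Every network with a stable profile has an NE.*

*Proof.* See Appendix A. ∎

### D. Problem formulation

As in [1], the PoA of a network is the supremum of $C(\beta)/C(\beta^*)$ over its equilibria $\beta$. Let $\mathrm{PoA}_N(K)$ be the supremum of the PoA over all networks with $N$ SBSs and $C(\beta^*)\le K$. Let $\mathrm{PoA}^0_N(K)$ be the same supremum with all prices zero. Our goal is to determine both functions.

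We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$.

## IV. Upper Bounds on the Equilibrium Cost

**Theorem 1.** *Let $K\ge1$ and $C(\beta^*)\le K$. For arbitrary prices, every NE $\beta$ satisfies*
$$D(\beta)\lesssim K^2+K^{3/2}\min\{N,K\},\qquad C(\beta)\lesssim K^3 .$$
*If $N=2$, then $D(\beta)\lesssim K^{3/2}$ and $C(\beta)\lesssim K^2$.*

The proof follows the way congestion spreads. We first bound the marginal delay that SBSs accept at remote servers. This limits how far they can crowd a server, which in turn limits how much its owner sends into the LAN.

### A. Comparison with the benchmark

Fix an NE $\beta$. Treat the LAN as resource $0$, with $\mu_0=\nu$, $\omega_0=\lambda$ and $s_0=\sigma$. The index $e$ ranges over $0,\dots,N$, and all other indices range over $1,\dots,N$. Put
$$D_e=\frac{\omega_e}{s_e},\qquad K_e=\frac{\omega_e^*}{s_e^*},\qquad \Delta_e=\omega_e-\omega^*_e=s_e^*-s_e .$$
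Then $\sum_eK_e+\sum_ip_i\beta^*_{ii}\le K$, and
$$\omega_e^*=K_e(s_e+\Delta_e),\qquad \omega_e=K_es_e+(1+K_e)\Delta_e.\tag{4}$$
Every marginal delay at resource $e$ is at most $\mu_e/s_e^2$. If $\Delta_e<0$, then
$$|\Delta_e|\le s_e,\qquad D_e\le K_e,\qquad |\Delta_e|\frac{\mu_e}{s_e^2}\le\frac{\mu_e}{s_e^*}-\frac{\mu_e}{s_e}=K_e-D_e\le K_e.\tag{5}$$

Let $\Delta=\sum_j\Delta_j^+$. Total workload is conserved, so the negative $\Delta_j$ sum to $-\Delta$. Define the extra offloaded and extra retained workloads
$$\delta_i=(\beta^*_{ii}-\beta_{ii})^+,\qquad \varepsilon_i=(\beta_{ii}-\beta^*_{ii})^+ .$$
Let $\delta$ and $\varepsilon$ be their sums, and let $r=\delta/\sigma$. Since $\delta-\varepsilon=\Delta_0>-\sigma$, identity (4) gives
$$D_0\le K+2Kr,\qquad \varepsilon\le(1+r)\sigma.\tag{6}$$

If $\Delta>0$, set $a=4K/\Delta$ and call SBS $i$ *regular* if $\alpha_i\le a$. If $\Delta=0$, call every SBS regular. In that case, all cases below that involve $a$ are empty.

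**Lemma 3.** *Let $\Delta>0$.*

*(a) Every SBS with $\Delta_i\ge-\Delta/2$ is regular. Hence at most one SBS is irregular.*

*(b) The sum of $\alpha_i$ over regular SBSs is at most $(2N^2+6K)/\Delta$.*

*(c) An irregular SBS $j$ has $\beta^*_{jj}=\phi_j$ and $\alpha_j\lambda_j\le2K$.*

*Proof.* Let $J=\{l:\Delta_l<0\}$. If $\Delta_i\ge-\Delta/2$, then
$$\alpha_i\Delta/2\le\sum_{l\in J\setminus\{i\}}|\Delta_l|\,m_{il}.$$
By (5), the right side is at most $K$. At most one index has $\Delta_i<-\Delta/2$, so (a) follows.

Summed over $i$, the right sides total at most $\sum_{l\in J}(N+D_l)\le N^2+K$. The one possible remaining regular SBS has $\alpha_i\le 4K/\Delta$. This proves (b).

If $j$ is irregular, then $\Delta_j<-\Delta/2$, so $m_{jj}\le a/2$ by (5). Thus $p_j\ge\alpha_j-a/2>\alpha_j/2>a/2$. Also $\omega_j^*\geq|\Delta_j|>\Delta/2$, so $p_j\omega^*_j>K\ge p_j\beta^*_{jj}$. Lemma 1 now gives $\beta^*_{jj}=\phi_j$, and therefore $\alpha_j\lambda_j\le2p_j\phi_j\le2K$. ∎

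Write $\omega_i=\beta_{ii}+f_i+y_i$, where $f_i$ comes from regular SBSs other than $i$, and $y_i$ comes from an irregular SBS other than $i$. By (1) and Lemma 3(c),
$$\sum_i\Big(\frac{y_i}{s_i}+\frac{y_i^2}{s_i^2}\Big)\le2K,\qquad\quad f_i>0\ \Longrightarrow\ \frac1{s_i}\le a.\tag{7}$$

### B. Crowded servers

The next lemma is what makes the cost bound independent of $N$. It says that if regular SBSs together crowd some server, then none of them can be offloading much in total.

**Lemma 4.** *Suppose that $s_i\le\Delta$ and $f_i\ge2as_i^2$. Then every regular SBS $k$ satisfies*
$$\lambda_k\le\frac{16K^2s_i^2}{f_i}+7Ks_i .$$

*Proof.* Let $A=f_i/s_i^2\ge 2a$. By (1), $A$ is the sum of $(\alpha_j-1/s_i)^+$ over regular $j\ne i$. Consider a server $l$ with $s_l\ge s_i$. Passing to the corresponding sum for $l$ loses at most the term $j=l$ and decreases no other term. Hence
$$f_l/s_l^2\ge A-a\ge A/2\qquad\text{whenever } s_l\ge s_i.\tag{8}$$

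Suppose that some $s_l\ge\Delta$. Then (4) gives $\omega_l\le3Ks_l$, and (8) gives $A\le6K/\Delta<2a$, a contradiction. So all server slacks are below $\Delta$, and (4) yields $\sum_l\omega_l=\sum_l\omega_l^*\le2K\Delta$.

For $l\ne k$ we have $\beta_{kl}\le as_l^2$. By (8), the workload that $k$ offloads to servers with $s_l\ge s_i$ is at most $(2a/A)\cdot2K\Delta=16K^2/A$.

For $l\ne k$ with $s_l<s_i$, identity (4) gives
$$\beta_{kl}\le\min\{as_i^2,\ K_ls_i+\Delta_l^++K_l\Delta_l^+\}\le K_ls_i+\Delta_l^++s_i\sqrt{aK_l\Delta_l^+}.$$
By Cauchy–Schwarz, these terms sum to at most $Ks_i+\Delta+2Ks_i$. Finally, $\Delta=4K/a\le4Ks_i$ by (7). ∎

### C. Congestion in the LAN

**Lemma 5.** *We have $r\lesssim K+\sqrt K\min\{N,K\}$. Moreover, $\varepsilon g_k\lesssim K^3$ for every regular SBS $k$.*

*Proof.* Consider an SBS $i$ with $\delta_i>0$. It satisfies
$$\delta_i\le\lambda_i,\qquad \delta_i+\beta_{ii}=\beta^*_{ii}\le\omega_i^*,\qquad \Delta_i+\delta_i\le f_i+y_i .$$
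Put $z_i=\sqrt{\delta_i\omega_i^*}/s_i$. Multiplying (2) by $\delta_i$ gives
$$\frac{\delta_i}\sigma+\frac{\delta_i^2}{\sigma^2}\le\frac{\delta_i}{s_i}+\frac{\delta_i\beta_{ii}}{s_i^2}+p_i\delta_i\le z_i+z_i^2+p_i\beta^*_{ii}.$$
Hence $\delta_i/\sigma\le z_i+p_i\beta_{ii}^*$, and so $r\le K+\sum_{i:\delta_i>0}z_i$.

If $\Delta_i\le s_i$, then $z_i\le\omega_i^*/s_i\le2K_i$, and these indices contribute at most $2K$. If $\Delta_i>s_i$, then $z_i^2\le2K_i\Delta_i\delta_i/s_i^2$ by (4). We split these indices into three groups.

- If $f_i<y_i$, then $\Delta_i\delta_i\le y_i^2$. By (7) and Cauchy–Schwarz, this group contributes at most $2K$.
- If $y_i\le f_i<2as_i^2$, then $\delta_i\le4as_i^2$. By Cauchy–Schwarz, this group contributes at most $\sqrt{8aK\Delta}\le6K$.
- The remaining indices form a set $X$. Each $i\in X$ is regular, meets the hypotheses of Lemma 4, and has $\Delta_i+\delta_i\le2f_i$.

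Therefore
$$r\le11K+\sqrt2\,Z,\qquad Z=\sum_{i\in X}\frac{\sqrt{K_i\Delta_i\delta_i}}{s_i}.\tag{9}$$

For $i\in X$, Lemma 4 with $k=i$ gives $\delta_i\le32K^2s_i^2/\delta_i+7Ks_i$, so $\delta_i\le11Ks_i$. By (7), $\delta_i/s_i^2\le44K^2/\Delta$. By (1) and Lemma 3(b), we also have $\delta_i/s_i^2\le2f_i/s_i^2\le(4N^2+12K)/\Delta$. Together these give
$$\frac{\delta_i}{s_i^2}\le\frac{44\,(K+\min\{N,K\}^2)}{\Delta}.$$
Since $\sum_{i\in X}\sqrt{K_i\Delta_i}\le\sqrt{K\Delta}$, the first claim follows from (9).

For the second claim, suppose first that $r\le22K$. Then (6) gives $\varepsilon g_k\le(1+r)(1+D_0)\lesssim K^3$.

Now suppose that $r>22K$, and put $Y=\sum_{i\in X}K_i\Delta_i/s_i^2$. By (9) and Cauchy–Schwarz, $r^2\le8Z^2\le8\delta Y$, so $\delta/\sigma^2\le8Y$. For each $i\in X$, Lemma 4 and (7) give
$$\frac{\lambda_k\Delta_i}{s_i^2}\le16K^2\frac{\Delta_i}{f_i}+7K\frac{\Delta_i}{s_i}\le32K^2+7Ka\Delta=60K^2 .$$
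Thus $\lambda_kY\le60K^3$. By (6), $\varepsilon\le2\delta$, and hence
$$\varepsilon g_k\le2r+\frac{2\delta\lambda_k}{\sigma^2}\le2r+16\lambda_kY\lesssim K^3,$$
where the last step uses the first claim. ∎

### D. Proof of Theorem 1

*Delay.* Let $B=\{j:D_j>2K_j\}$. Servers outside $B$ contribute at most $2K$ to $D(\beta)$. For $j\in B$, identity (4) gives $0<\omega_j\le4K\Delta_j$. So each $j\in B$ is regular, and
$$\sum_{j\in B}a\,\omega_j\le16K^2.\tag{10}$$
We also have $\Delta_j\le\varepsilon_j+f_j+y_j$. There are three cases for $j\in B$.

- If $f_j>0$, then $D_j\le a\omega_j$ by (7).
- If $f_j=0$ and $y_j\ge\varepsilon_j$, then $\Delta_j\le2y_j$, so $D_j\le8Ky_j/s_j$.
- If $f_j=0$ and $y_j<\varepsilon_j$, then $y_j<\beta_{jj}\le\omega_j\le8K\varepsilon_j$. Put $u=\beta_{jj}/s_j$, so that $D_j\le2u$. Multiplying (3) by $\beta_{jj}$ gives $u+u^2\le\beta_{jj}(a+1/\sigma)+\beta_{jj}\lambda_j/\sigma^2$. Hence
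$$u\le\beta_{jj}\Big(a+\frac1\sigma\Big)+\frac{\sqrt{\beta_{jj}\lambda_j}}\sigma\le a\omega_j+\frac{16K\varepsilon_j+\lambda_j}\sigma .$$

Summing and using (6), (7) and (10), we obtain $D(\beta)\lesssim K^2+Kr$. Lemma 5 gives the delay bound.

*Energy.* By (3),
$$\sum_ip_i\beta_{ii}\le K+\sum_ip_i\varepsilon_i\le K+\sum_i\varepsilon_i(\alpha_i+g_i).\tag{11}$$
We have $\varepsilon_i\le\lambda_i^*$, and every SBS with $\lambda_i^*>0$ is regular by Lemma 3(c). Lemma 5 therefore gives $\sum_i\varepsilon_ig_i\lesssim K^3$. Also,
$$\sum_i\varepsilon_i\alpha_i\le\sum_l\sum_{i\ne l}\beta^*_{il}\alpha_i .$$
For $l\in B$, the inner sum is at most $a\omega_l^*\le a\omega_l$. For $l\notin B$, it is at most
$$\frac{\omega_l^*\mu_l}{s_l^2}=\frac{K_l(1+D_l)^2}{1+K_l}\le4K_l(1+K_l).$$
By (10), $\sum_i\varepsilon_i\alpha_i\le24K^2$. Since $D(\beta)\lesssim K^{5/2}$, we conclude that $C(\beta)\lesssim K^3$.

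The sharper bounds for $N=2$ are proved in Appendix B. ∎

## V. Matching Constructions

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For all $N\ge2$ and $K\ge K_0$, there are two networks with $N$ SBSs and $C(\beta^*)\le F(\beta^*)\le K$ such that:*

*(a) The first has zero prices. Every NE has $D\gtrsim K^{3/2}$ if $N=2$, and $D\gtrsim K^2+K^{3/2}\min\{N,K\}$ if $N\ge3$.*

*(b) The second has one positive price. Every NE has $C\gtrsim K^2$ if $N=2$, and $C\gtrsim K^3$ if $N\ge3$.*

Throughout this section, $L=K/4$ exceeds a sufficiently large absolute constant. For each network we exhibit a stable profile with $F\le4L$. An NE then exists by Lemma 2, and we analyze an arbitrary one.

### A. Three SBSs

Let $\mu_2=\mu_3=\nu=L+1$, $\phi=(L+\mu_1-1,\ L,\ 0)$ and $p_2=p_3=0$. We use two variants:

- (i) $\mu_1=L+1$ and $p_1=0$, so the three servers are identical;
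- (ii) $\mu_1=1$ and $p_1=L^3/100$.

If SBS 1 sends $L$ to server 3 and nothing else is offloaded, every slack equals 1. In variant (ii), server 1 is then empty. So $F\le4L$ in both variants.

Every stable profile satisfies
$$s_1+s_2+s_3=3,\qquad\lambda_1>L-1,\qquad\sigma+\lambda_2<2,\qquad s_2+\beta_{12}=1+\lambda_2<3 .$$
At an NE, congestion builds in three steps.

1. *SBS 1 accepts a high marginal delay.* By (1), $L-1<\lambda_1\le\alpha_1(s_2^2+s_3^2)\le9\alpha_1$.
2. *It crowds server 2.* Since $\alpha_1\le m_{12}\le3/s_2^2$, we get $1/s_2^2\ge(L-1)/27$. As $\beta_{22}>L-2$, this gives $m_{22}\ge(L-1)(L-2)/27$.
3. *SBS 2 congests the LAN.* Since $s_2\le1$, server 1 or server 3 has slack at least 1. Hence $\alpha_2\le1+\lambda_2\le3$. By (3), $2/\sigma^2\ge g_2\ge m_{22}-3$, so $1/\sigma\ge L/8$.

In both variants, therefore,
$$D\ge\lambda_1/\sigma\ge L(L-1)/8.\tag{12}$$

In variant (ii), we also use $g_1\ge(L-1)L^2/64$. Condition (2) and $\mu_1=1$ give $1/s_1^2\ge m_{11}\ge g_1-p_1>9$. Thus $1/s_1>3\ge\alpha_2$, and (1) gives $\beta_{21}=0$. It follows that $\beta_{11}=1-s_1>2/3$, so $C\ge L^3/150$.

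### B. Two SBSs

Let $\mu_2=2L+1$, $\nu=L+1$, $\phi=(L+\mu_1-3,\ L)$ and $p_2=0$. The variants are:

- (i) $\mu_1=2L+1$ and $p_1=0$;
- (ii) $\mu_1=3$ and $p_1=L^2/100$.

If SBS 1 offloads $L$ and SBS 2 offloads nothing, then $F\le4L$. Every stable profile satisfies
$$s_1+s_2=4,\qquad\lambda_1>L-3,\qquad s_1+\sigma+2\lambda_2=4 .$$
In particular $\lambda_2<2$. At an NE, (3) gives
$$\frac{L-2}{16}\le m_{22}\le m_{21}+g_2\le\frac4{s_1^2}+\frac4{\sigma^2}.\tag{13}$$

In variant (i), server 1 and the LAN each carry at least $L-3$. By (13), one of them has slack $O(L^{-1/2})$. Hence $D\gtrsim L^{3/2}$.

In variant (ii), suppose that $s_1\ge1/2$. Then $m_{11}\le12$, and (13) gives $1/\sigma^2\ge L/64-5$. So $g_1\ge(L-3)(L/64-5)>m_{11}+p_1$, which contradicts (2). Thus $s_1<1/2$ and $\beta_{11}=3-s_1-\lambda_2>1/2$. It follows that $C\ge L^2/200$.

### C. Many SBSs

Let $n$ be an integer with $1\le n\le L/8$. Take zero prices, $\nu=L+1$, and the following $7n+2$ SBSs.

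| Type | Number | Arrival rate | Service rate |
|---|---|---|---|
| Source | $n$ | $L/n$ | $1/(2n)$ |
| Busy SBS $v$ | 1 | $L$ | $L+1$ |
| Fast idle SBS | 1 | 0 | $L-2$ |
| Slow idle SBS | $6n$ | 0 | $1/n$ |

Let $v$ retain its workload. Let the sources together send $L-3$ to the fast idle SBS and $1/(2n)$ to each slow one. This profile has $F=3L-3+6n\le4L$.

In a stable profile, each source $c$ has $\lambda_c>L/n-1/(2n)$. Hence
$$\sigma+\lambda_v<3/2,\qquad s_v+\sum_c\beta_{cv}=1+\lambda_v<5/2 .$$

Now fix an NE. The servers that are not slow have total rate $2L-1/2$, which is less than the total workload. So some SBS $u$, either a source or $v$, uses a slow server. It has $\alpha_u\ge n$.

We claim that every source $c$ has $\alpha_c>n/2$. Otherwise $c\neq u$, and (1) gives $\beta_{cl}\le\beta_{ul}/2$ for all $l\notin\{c,u\}$. Since $\beta_{cu}<3$ and $\lambda_u\le L/n$, we would have
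$$L/n-1/2<\lambda_c<L/(2n)+3,$$
which contradicts $L/n\ge8$.

Summing $\alpha_c\le m_{cv}$ over the sources gives $n^2/2\le(ns_v+3)/s_v^2$. Hence $ns_v<4$ and $m_{vv}\ge(L-2)n^2/16$.

The server slacks sum to $11/2$, and $s_v<5/2$. So one of the other $7n+1$ servers has slack at least $1/(3n)$, which gives $\alpha_v\le17n^2$. By (3),
$$\frac3{2\sigma^2}\ge g_v\ge\Big(\frac{L-2}{16}-17\Big)n^2 .$$
Therefore $D\ge\lambda/\sigma\gtrsim nL^{3/2}$.

### D. Proof of Theorem 2

We first show that SBSs can be added without weakening a lower bound. Suppose that every NE of a network has $C\ge G$. Add SBSs with no arrivals, zero price and service rate $\eta$, where $1/\eta>(1+G)^2/\mu_i+p_i$ for every original $i$. The minimum of $F$ does not increase.

An NE of the new network with $C<G$ would have $m_{ii}+p_i\le(1+G)^2/\mu_i+p_i<1/\eta$ for every original $i$. It would leave the new servers empty, so it would be an NE of the original network. This is a contradiction.

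For $N=2$, use Section V-B. For $N\ge3$, variant (ii) of Section V-A proves (b), and variant (i) gives $D\gtrsim K^2$. The latter proves (a) when $N<9$.

For $N\ge9$, take $n=\min\{\lfloor(N-2)/7\rfloor,\lfloor L/8\rfloor\}$ in Section V-C. This gives $D\gtrsim K^{3/2}\min\{N,K\}$. Whichever of the two zero-price networks has the larger bound proves (a). ∎

## VI. Price of Anarchy and Long-Term Performance

### A. Price of anarchy

**Theorem 3.** *For all $N\ge2$ and $K\ge1$, the following hold with absolute constants.*

| | $N=2$ | $N\ge3$ |
|---|---|---|
| $\mathrm{PoA}_N(K)$ | $\Theta(K)$ | $\Theta(K^2)$ |
| $\mathrm{PoA}^0_N(K)$ | $\Theta(\sqrt K)$ | $\Theta(K+\sqrt K\min\{N,K\})$ |

*The same orders hold if each network is evaluated at its best NE.*

*Proof.* If $C(\beta^*)\ge1$, apply Theorem 1 with $C(\beta^*)$ in place of $K$, and divide by $C(\beta^*)$. With zero prices, $C=D$. The entries of the table increase with $K$, so the upper bounds follow in this case.

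If $C(\beta^*)<1$, Theorem 1 with $K=1$ gives $D(\beta)\le c$ for an absolute constant $c$. Every marginal delay at resource $e$ is then at most $(1+c)^2/\mu_e\le(1+c)^2/s^*_e$. Let $M_{ij}$ be the marginal cost at $\beta$ of the route from SBS $i$ to server $j$. Since $\beta$ uses only routes of least marginal cost,
$$C(\beta)\le\sum_{i,j}\beta_{ij}M_{ij}\le\sum_{i,j}\beta^*_{ij}M_{ij}\le(1+c)^2C(\beta^*).$$

For $K\ge K_0$, the lower bounds follow from Theorem 2, which covers every NE. For $K<K_0$, it suffices that the ratio is at least 1 in any lightly loaded network with zero prices. ∎

With zero deficits, the order of the worst loss is $K$ for all $3\le N\le\sqrt K$. It then grows linearly in $N$ until it reaches $K^{3/2}$. With arbitrary deficits, three SBSs are already as bad as any larger network, up to a constant factor.

### B. Utilization and long-term delay

**Corollary 1.** *Fix $N$. Consider zero-price networks in which some profile keeps the utilization of every server and of the LAN at most $\theta$. As $\theta\to1$, their worst-case PoA is $\Theta((1-\theta)^{-1/2})$ for $N=2$ and $\Theta((1-\theta)^{-1})$ for $N\ge3$. The constants may depend on $N$.*

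*Proof.* Such a network has $C(\beta^*)\le(N+1)/(1-\theta)$, so Theorem 3 gives the upper bounds. For the lower bounds, use variant (i) of Section V-B with $\theta=2L/(2L+1)$, and variant (i) of Section V-A with $\theta=L/(L+1)$. Add SBSs as in Section V-D. ∎

The loss persists over time. In [1], deficits start at zero and evolve by $q_i(t+1)=[q_i(t)+E_i^t-\bar E_i]^+$, where $E_i^t$ is the energy used and $\bar E_i$ is the budget.

**Corollary 2.** *Let $L$ be sufficiently large. Give three servers and the LAN rate $L+1$, and let the arrival rates be $(2L,L,0)$ in every slot. Let each budget exceed the largest possible per-slot consumption. For every $V>0$ and every selection of equilibria, the time-average delay cost $D$ of OPEN-Autonomous is at least $(L-1)/32$ times the optimum.*

*Proof.* The deficits remain zero, so (12) holds in every slot. The optimum is at most $4L$. ∎

Hence the PoA factor in the delay guarantee of [1, Theorem 6] cannot be replaced by a constant, or by any function of $N$ and $V$.

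**Remark.** Theorem 1 bounds $C$, the cost that defines the PoA in [1]. It cannot be extended to $F$, which also charges each SBS for the energy of tasks that it hosts. Take $\phi=(1,0)$, $\mu=(2,4)$, $\nu=4$ and $p_1=0$. Without offloading, $F=1$. That profile is not an NE, because SBS 1 has local marginal cost $2$ and remote marginal cost $1/2$. The NE offloads a positive amount that does not depend on $p_2$. So its value of $F$ diverges as $p_2\to\infty$, while $F(\beta^*)\le1$.

## VII. Conclusion

We determined, up to absolute constants, the worst-case price of anarchy of the peer offloading game without binding per-slot caps. With three or more SBSs, it is quadratic in the centralized cost. With zero deficits, it lies between the first power and the $3/2$ power of that cost, depending on the number of SBSs. Every equilibrium of our examples is inefficient, so a better guarantee requires restricting the networks or changing the game, for example by charging for LAN use. The exact constants and the effect of binding caps remain open.

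## Appendix A: Proof of Lemma 2

We use the following result [12, Chapter I, Theorem 3.1]. If $M:P\to\mathbb R^d$ is continuous on a nonempty compact convex set $P\subset\mathbb R^d$, then some $x\in P$ satisfies $\langle M(x),x'-x\rangle\ge0$ for all $x'\in P$.

Let $P$ be the set of all profiles, stable or not. For $\eta>0$, truncate the marginal route costs by replacing every slack $s$ with $\max\{s,\eta\}$. The result above gives a profile $\beta^\eta$ in which each SBS uses only routes of least truncated marginal cost. Choose a sequence $\eta\to0$ along which $\beta^\eta\to\beta$.

Call a resource *saturated* if its slack at $\beta$ is nonpositive. Along the sequence, truncated marginal delays diverge at saturated resources and stay bounded at all others. Let $S$ be the set of saturated servers. Since $\sum_j\mu_j>\sum_i\phi_i$, there is a server $j\notin S$. For small $\eta$, the following hold.

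- An SBS outside $S$ has a local route of bounded marginal cost, so it uses no saturated resource.
- An SBS in $S$ offloads nothing to $S$, because server $j$ is cheaper and the LAN term is the same.

Hence $\beta_{ii}=\omega_i\ge\mu_i$ for each $i\in S$. If $S\ne\emptyset$, an SBS in $S$ uses a local route whose marginal cost diverges. The marginal cost of its route to $j$ must then diverge too, so the LAN is saturated.

Thus, if $\beta$ is unstable, the LAN is saturated and only SBSs in $S$ use it. This gives
$$\sum_{i\in S}\phi_i=\sum_{i\in S}\beta_{ii}+\lambda\ge\sum_{i\in S}\mu_i+\nu .$$
Any stable profile gives the opposite strict inequality. So $\beta$ is stable. For small $\eta$, the truncation is therefore inactive at $\beta^\eta$, and $\beta^\eta$ is an NE. ∎

## Appendix B: Proof of Theorem 1 for Two SBSs

We keep the notation of Section IV-A and put $t_i=\lambda_i-\lambda_i^*$. If $t_i>0$, then $p_it_i\le p_i\beta_{ii}^*\le K$. Also
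$$\Delta_0=t_1+t_2,\qquad\Delta_1=t_2-t_1=-\Delta_2 .$$

*Delay.* Label the SBSs so that $s_2\ge s_1$. By (5), $\Delta\le s_2$, so (4) bounds the total workload by $2Ks_2$. Hence $D_2\le2K$, and both marginal delays at server 2 are at most $3K/s_2$.

Let $e\in\{0,1\}$. If $\Delta_e\le0$, then $D_e\le K$. Otherwise put $x=\min\{s_2,\Delta_e\}$. Since $\omega_e\le\min\{2Ks_2,\ Ks_e+2K\Delta_e\}$, we have
$$D_e\le K+2Kx/s_e .$$
It suffices to find an SBS with workload at least $x/4$ on $e$ and marginal delay at most $7K/x$ there. This gives $x^2/s_e^2\le28K$, and so $D_e\lesssim K^{3/2}$.

If $t_2\ge\Delta_e/4$, then SBS 2 has workload at least $x/4$ on both resources 0 and 1. By (1) and (2), $m_{21}+g_2\le m_{22}+p_2\le7K/x$, as required.

If $t_2<\Delta_e/4$, the other resource $e'=1-e$ has $\Delta_{e'}=2t_2-\Delta_e<-x/2$. By (5), its marginal delays are at most $2K/x$. In this case SBS 1 has the required property:

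- If $e=0$, then $\lambda_1\ge t_1>3x/4$, and (2) gives $g_1\le m_{11}+p_1\le4K/x$.
- If $e=1$, then $\beta_{11}\ge-t_1>3x/4$, and (3) gives $m_{11}\le m_{12}+g_1\le5K/x$.

Thus $D(\beta)\lesssim K^{3/2}$.

*Energy.* Suppose that $\varepsilon_i>0$, and let $k$ be the other SBS. Then $\lambda_i^*>0$, so Lemma 1 gives $\lambda_k^*=0$ and $t_k=\lambda_k\ge0$. We have $\Delta_k=-(\varepsilon_i+t_k)$. By (5), the marginal delays at server $k$ are at most $K/(\varepsilon_i+t_k)$. In particular, $\varepsilon_i\alpha_i\le K$.

If $t_k\le\varepsilon_i/2$, then $\Delta_0\le-\varepsilon_i/2$, and (5) gives $\varepsilon_ig_i\le2K$. Otherwise (2) gives
$$t_k^2/\sigma^2\le t_kg_k\le t_k(m_{kk}+p_k)\le2K,$$
and so $\varepsilon_ig_i\le(2t_k/\sigma)(1+D_0)\lesssim\sqrt K\cdot K^{3/2}$.

By (11), $C(\beta)\lesssim K^2$. ∎
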